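# Differentiable Bregman functions for undermonotone equilibrium problems in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal point methods of Iusem and Nasri require the bifunction to be undermonotone with respect to the gradient of a convex function. We prove that replacing this gradient by an arbitrary continuous monotone operator $M:\mathbb R^n\to\mathbb R^n$ does not enlarge the class of problems: there is always a continuously differentiable, strongly convex $g$ such that $g'-M$ is monotone. On bounded sets, $g'$ inherits any concave modulus of continuity of $M$, up to a logarithmic factor. For $n\ge2$ and every non-Lipschitz modulus, some loss is unavoidable. For such moduli, $g$ may fail to exist in an infinite dimensional Hilbert space.

**Keywords:** Bregman distance, Equilibrium problem, Modulus of continuity, Monotone operator, Proximal point method.

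## 1 Introduction

Let $K$ be a nonempty, closed and convex subset of a reflexive Banach space $B$, and consider $f:K\times K\to\mathbb R$ with the following properties.

P1: $f$ vanishes on the diagonal of $K\times K$.

P2: $f$ is convex and lower semicontinuous in its second argument.

P3: $f$ is upper semicontinuous in its first argument.

A solution of the equilibrium problem $\mathrm{EP}(f,K)$ is a point $x^*\in K$ such that $f(x^*,\cdot)\ge0$ on $K$.

Iusem and Nasri [9], extending the Hilbert space method of [10], solve this problem with the help of a differentiable convex function $g:B\to\mathbb R$. In the exact version of their method, $x^{j+1}$ is the solution of $\mathrm{EP}(f_j,K)$, where
$$f_j(x,y)=f(x,y)+\gamma_j\langle g'(x)-g'(x^j),y-x\rangle. \tag{1}$$
The function $g$ must satisfy some conditions, recalled in Section 2, which include uniform continuity of $g'$ on bounded sets. The subproblems are uniquely solvable when $\gamma_j>\theta$ and $f$ is *$\theta$-undermonotone*, in the following sense.

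P4: For some $\theta\ge0$ and all $x,y\in K$, $\;f(x,y)+f(y,x)\le\theta\langle g'(x)-g'(y),x-y\rangle$.

Since $g$ is not part of the data, one may ask which bifunctions satisfy P4 for *some* admissible $g$. There is an obvious necessary condition.

P4°: For some continuous monotone $M:B\to B^*$ and all $x,y\in K$, $\;f(x,y)+f(y,x)\le\langle M(x)-M(y),x-y\rangle$.

In this paper we study whether P4° is also sufficient, and how regular $g$ can be. The issue is whether, given $M$, there exists an admissible $g$ such that $g'-M$ is monotone. On the real line one takes a primitive of $M$, and for a Lipschitz operator on a Hilbert space one takes a quadratic function. Beyond these two cases we obtain the following answer.

i) In $\mathbb R^n$, P4° is sufficient (Theorem 4.2 and Corollary 5.1).

ii) If $M$ has a concave modulus of continuity $\omega\le1$ on bounded subsets of $\mathbb R^n$, then $g'$ can be chosen with modulus $\omega\,(1+\log(1/\omega))^4$ on bounded sets, up to constants. In particular, a locally $\alpha$-Hölder $M$ gives a $g'$ which is locally Hölder of every order below $\alpha$ (Theorem 4.2).

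iii) If $n\ge2$ and $\omega(r)/r\to\infty$ as $r\to0$, then for a generic $M$ with modulus $\omega$, no such $g'$ has modulus $\omega$ on any ball (Theorem 6.3). Hence the order $\alpha$ itself cannot in general be reached when $0<\alpha<1$.

iv) For the moduli in (iii), there may be no $g$ at all in an infinite dimensional Hilbert space (Theorem 6.4).

We do not determine the exact size of the loss between (ii) and (iii).

We comment next on related work. Resolvents built on kernels which are not gradients are studied by Bùi and Combettes [5]. Asplund [2] decomposed monotone operators as a subdifferential plus an irreducible monotone remainder (see also [4]). There the gradient is a summand of the operator, while here the operator must be a summand of the gradient. The structure of monotone operators in $\mathbb R^n$ is analyzed in [1]. We are not aware of published results on the question above.

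The closest result on regularity is a negative one. Pavlica [13] constructed a $C^1$ function $u$ on $\mathbb R^2$ which is a difference of convex functions, but not of differentiable convex functions. Thus the continuous bifunction $f(x,y)=\langle u'(x),y-x\rangle$, with $K=\mathbb R^2$, satisfies the inequality in P4° with a discontinuous monotone $M$, and violates P4 for every $g$. So continuity of $M$ cannot be dropped, and a nonsmooth convex regularizer cannot in general be replaced by a smooth one.

We obtain differentiability by splitting $M$ into scales and giving each scale its own copy of $\mathbb R^n$. This turns a modulus of continuity into bounds on the components of a monotone operator in a space of large dimension. Those bounds are then transferred to a convex function, with constants that do not depend on the number of scales.

The paper is organized as follows. Section 2 contains preliminary material. In Section 3 we prove the transfer result, and in Section 4 we construct $g$. Section 5 gives the consequences for the proximal point method. Section 6 contains the negative results.

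## 2 Preliminary results

We denote Euclidean and Hilbert norms, and the associated operator norms, by $|\cdot|$. For a symmetric matrix $A$ we write $A[\xi]=\langle A\xi,\xi\rangle$. For a continuous vector field $M$ on an open subset of $\mathbb R^d$, we put $E_M=(DM+DM^T)/2$, in the sense of distributions. In any dimension, $\varphi$ is a smooth probability density with compact support in the open unit ball, and $\varphi_\rho$ is its rescaling to the ball of radius $\rho$. We also put $\psi(x)=(1+|x|^2)^{1/2}$. The map $\psi'$ is bounded by 1 and 1-Lipschitz, and $D^2\psi$ is positive definite everywhere.

The Bregman distance of $g$ is $D_g(x,y)=g(x)-g(y)-\langle g'(y),x-y\rangle$. The conditions on $g$ used in [9] are the following.

H1: Each function $D_g(x,\cdot)$ has bounded sublevel sets.

H2: $\inf\{D_g(y,x):x\in A,\ \|y-x\|=t\}>0$ whenever $A$ is bounded and $t>0$.

H3: $g'$ is uniformly continuous on bounded sets.

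H4: $g'$ is surjective.

H5: $g(x)-\rho\|x-z\|\to\infty$ as $\|x\|\to\infty$, for each $z\in K$ and $\rho\ge0$.

H6: $\liminf_j|\langle g'(y^j)-g'(z^j),y-z\rangle|>0$ whenever $\{y^j\},\{z^j\}\subset K$ have distinct weak limits $y,z$.

**Proposition 2.1.** *If $g\in C^1(\mathbb R^n)$ and $g-\frac12|\cdot|^2$ is convex, then $g$ satisfies H1–H6.*

*Proof.* We have $D_g(x,y)\ge\frac12|x-y|^2$, which gives H1, H2 and H5. It also shows that $g-\langle p,\cdot\rangle$ has a minimizer for each $p$, which gives H4. Conditions H3 and H6 follow from continuity and strict monotonicity of $g'$. □

**Definition 2.2.** *Let $U$ be an open convex subset of a Hilbert space $H$, and let $M:U\to H$ and $u:U\to\mathbb R$ be continuous. We say that $u$ dominates $M$ on $U$ if the function*
$$s\mapsto u(x+sh)-\int_0^s\langle M(x+rh),h\rangle\,dr$$
*is convex on $[0,1]$ whenever $x,x+h\in U$.*

Domination is a local property. It is preserved by locally uniform limits of the pair $(u,M)$ and, for fixed $M$, by suprema which are finite and continuous. A function which dominates a monotone operator is convex. A differentiable $u$ dominates $M$ if and only if $u'-M$ is monotone.

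In $\mathbb R^d$, domination is equivalent to the distributional inequality
$$D^2u\ge E_M. \tag{2}$$
Indeed, this is clear for smooth pairs, and both properties are preserved by mollification and by locally uniform limits. In the same way, $M$ is monotone if and only if $E_M\ge0$.

**Definition 2.3.** *A modulus is a continuous, concave and nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. It is non-Lipschitz if $\omega(r)/r\to\infty$ as $r\to0$. For $r>0$ we put*
$$\tilde\omega(r)=\omega(r)\left(1+\log\frac1{\omega(r)}\right)^4.$$

We write $[M]_\omega=\sup_{x\ne y}|M(x)-M(y)|/\omega(|x-y|)$, and say that $M$ is *locally $\omega$-continuous* if this supremum is finite over each bounded set. The same terminology applies to $\tilde\omega$. The Hölder case is $\omega(r)=\min\{r^\alpha,1\}$. Every continuous map on a compact ball has $[M]_\omega<\infty$ for some modulus. Concavity and monotonicity of $\omega$ give
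$$\omega(\delta)\min\{1,r/\delta\}\le\omega(r)\le\omega(\delta)(1+r/\delta)\qquad(r,\delta>0). \tag{3}$$

We close this section with two known extension results.

**Proposition 2.4.** *Let $X\subset\mathbb R^d$ be nonempty and let $W\subset\mathbb R^d$ be compact and convex.*

*i) Every monotone map from $X$ to $W$ extends to a measurable monotone map from $\mathbb R^d$ to $W$.*

*ii) Every map $F:X\to W$ satisfying $|F(x)-F(y)|^2\le\langle F(x)-F(y),x-y\rangle$ extends to a map from $\mathbb R^d$ to $W$ satisfying the same inequality.*

*Proof.* By the Debrunner–Flor lemma [6], a monotone subset of $\mathbb R^d\times W$ can be enlarged, within $\mathbb R^d\times W$, so that its domain contains any given point. Zorn's lemma then gives a monotone extension defined everywhere. It is measurable because monotone maps are continuous almost everywhere (see [1]). For (ii), see [3]. □

## 3 Domination with prescribed subgradients

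The result of this section is a tool, and the function it provides need not be differentiable. The proof combines two classical devices. One is Perron's method, for an equation similar to the one satisfied by convex envelopes [12]. The other is a comparison of volumes, as in Alexandrov's maximum principle [8, Chapter 9].

**Lemma 3.1.** *Let $E$ be a symmetric matrix with $0\le E\le I$ which has $1$ as an eigenvalue, and let $\Omega$ be skew-symmetric. Then*
$$\det(I+3E+3\Omega)\ge9\det(I-E-\Omega)\ge0.$$

*Proof.* We may assume that $E=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1=1$. The principal minors $\det\Omega_J$ are nonnegative, and they vanish when $|J|$ is odd. Therefore
$$\det(I-E-\Omega)=\sum_J\det\Omega_J\prod_{i\notin J}(1-\lambda_i),$$
$$\det(I+3E+3\Omega)=\sum_J3^{|J|}\det\Omega_J\prod_{i\notin J}(1+3\lambda_i).$$
All terms are nonnegative. A nonzero term of the first sum has $1\in J$, and hence $|J|\ge2$. The result follows by comparing the sums term by term. □

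**Proposition 3.2.** *Let $W,Z\subset\mathbb R^d$ be compact convex sets with nonempty interior, symmetric about $0$, such that*
$$\mathrm{vol}(Z+4W)<9\,\mathrm{vol}(Z). \tag{4}$$
*Let $Q\subset\mathbb R^d$ be nonempty, open and convex, and let $N:Q\to W$ be continuous and monotone. Then there exists a convex $G:\mathbb R^d\to\mathbb R$ which dominates $N$ on $Q$ and has all its subgradients in $Z+W$.*

*Proof.* Put $V=Z+W$ and $\|x\|_V=\max_{p\in V}\langle p,x\rangle$. Extend $N$ to $\mathbb R^d$ by Proposition 2.4(i). Fix an integer $k\ge2$ and define
$$q(x)=\left(\|x\|_V^2+|x|^2/k\right)^{1/2},\qquad U=\{x:q(x)<k\},$$
$$S(x)=(1-1/k)(N*\varphi_{1/k})(x)+\kappa x,$$
where $\kappa\in(0,1/k)$ is so small that $\kappa\overline U\subset k^{-1}W$. Then $S$ is smooth, $S(\overline U)\subset W$, and $\kappa I\le E_S\le\Lambda I$ for some $\Lambda$.

Let $u$ be the supremum of all nonpositive functions which dominate $S$ on $U$. One such function is $\frac12\Lambda k(q^2-k^2)$. Hence $u$ is finite and convex, dominates $S$, and extends continuously by $0$ to $\partial U$. Since $u-\frac\kappa2|\cdot|^2$ is convex, we have $u<0$ in $U$. For the same reason, the conjugate
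$$u^*(p)=\max_{x\in\overline U}\,[\langle p,x\rangle-u(x)]$$
has a Lipschitz gradient $y(p)$, which is the unique maximizer.

We claim that
$$u(0)\ge-k. \tag{5}$$
Suppose not. For $p\in V$ and $x\in\partial U$ we then have $\langle p,x\rangle-u(x)\le k<-u(0)$, so that $y(V)\subset U$. Take $p\in\mathrm{int}\,V$ at which $y(\cdot)$ is differentiable, and write $y=y(p)$. The matrix $A=Dy(p)$ is symmetric and positive semidefinite. Put $H=E_S(y)$ and $E=A^{1/2}HA^{1/2}\ge0$. We check that $E$ satisfies the assumptions of Lemma 3.1.

Each $p'\in V$ is a subgradient of $u$ at $y(p')$, so domination gives
$$\langle p'-p-S(y(p'))+S(y),\,y(p')-y\rangle\ge0.$$
Taking $p'=p+tw$, dividing by $t^2$ and letting $t\to0$, we get $H[Aw]\le A[w]$ for all $w$. Thus $E\le I$ on the range of $A$. Since $E$ vanishes on the kernel of $A$, we conclude that $E\le I$.

Assume that $1$ is not an eigenvalue of $E$. For small $\varepsilon>0$, the matrix $A_\varepsilon=A+\varepsilon I$ then satisfies $A_\varepsilon^{1/2}HA_\varepsilon^{1/2}<I$, so that $A_\varepsilon^{-1}\ge H+4\eta I$ for some $\eta>0$. For small $w$ we have
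$$u^*(p+w)\le u^*(p)+\langle y,w\rangle+\tfrac12A_\varepsilon[w].$$
We insert this bound in the inequality $u(y+h)\ge\langle p+w,y+h\rangle-u^*(p+w)$, with $w=A_\varepsilon^{-1}h$. For small $h$ we obtain
$$u(y+h)\ge u(y)+\langle p,h\rangle+\tfrac12H[h]+2\eta|h|^2. \tag{6}$$
For $|h|<r$ define
$$v(y+h)=u(y)+\langle p,h\rangle+\tfrac12H[h]+\eta|h|^2+\tfrac12\eta r^2.$$
If $r$ is small, then $v$ is negative and dominates $S$ on this ball, and (6) gives $v<u$ for $r/\sqrt2<|h|<r$. Replacing $u$ by $\max\{u,v\}$ on the ball, we get a nonpositive function which dominates $S$ on $U$ and exceeds $u$ at $y$. This contradicts the definition of $u$, so $1$ is an eigenvalue of $E$.

Consider now the Lipschitz maps
$$\Phi(p)=p-S(y(p)),\qquad\Psi(p)=p+3S(y(p))\qquad(p\in V).$$
We have $\det(I+t\,DS\,A)=\det(I+tA^{1/2}DS\,A^{1/2})$, and the symmetric part of $A^{1/2}DS\,A^{1/2}$ is $E$. By Lemma 3.1 and Rademacher's theorem, $\det D\Psi\ge9\det D\Phi\ge0$ almost everywhere in $V$.

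For $z\in Z$, the map $p\mapsto z+S(y(p))$ sends $V$ into itself, so Brouwer's theorem gives $Z\subset\Phi(V)$. Clearly $\Psi(V)\subset Z+4W$. If $\Psi(p)=\Psi(p')$, we multiply by $y(p)-y(p')$ and use monotonicity of $y(\cdot)$ and strong monotonicity of $S$ to get $y(p)=y(p')$, whence $p=p'$. So $\Psi$ is injective, and the area formula [7] yields
$$9\,\mathrm{vol}(Z)\le9\int_V\det D\Phi\le\int_V\det D\Psi\le\mathrm{vol}(Z+4W).$$
This contradicts (4), and (5) is established.

The convex function $G_k=u-u(0)$ vanishes at $0$ and is at most $k$ on $\partial U$. Hence $G_k\le q$ on $U$, and also $G_k(x)\ge-G_k(-x)\ge-q(x)$. As $k\to\infty$, the sets $U$ exhaust $\mathbb R^d$, and $S\to N$ locally uniformly on $Q$. A subsequence of $\{G_k\}$ therefore converges locally uniformly to a convex $G\le\|\cdot\|_V$ which dominates $N$ on $Q$. If $p$ is a subgradient of $G$, then $\langle p,\cdot\rangle-\|\cdot\|_V$ is bounded above, which means that $p\in V$. □

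## 4 Construction of the Bregman function

We start with bounded operators.

**Theorem 4.1.** *Let $\omega$ be a modulus and let $M:\mathbb R^n\to\mathbb R^n$ be monotone, with $[M]_\omega\le1$. Then there exists a convex $g\in C^1(\mathbb R^n)$ such that $g'-M$ is monotone and $[g']_{\tilde\omega}\le C$, where $C$ depends only on $n$.*

*Proof.* All constants $C,C_1,C_2,C_3$ below depend only on $n$. We may assume that $M(0)=0$, so that $|M|\le1$. For $i\ge1$ define $\delta_i$, $\eta_i$ and $\rho_i$ by
$$\omega(\delta_i)=2^{-i},\qquad\eta_i=i^{-4/3},\qquad\rho_i=\eta_i\delta_i.$$
Then $\sum_i\eta_i\le4$. By concavity $\delta_{i+1}\le\delta_i/2$, and so $\rho_{i+1}\le\rho_i/2$.

*Step 1: smoothing.* Let $\tau_i$ be the probability density on $\mathbb R^n$ proportional to $e^{-|a|/\delta_i}$. Put $M_i=M*\tau_i$, $E_i=E_{M_i}$ and $M_0=0$. Each $M_i$ is monotone and of class $C^1$. Using (3), together with $|\nabla\tau_i|=\tau_i/\delta_i$ almost everywhere and $\int\nabla\tau_i=0$, we get
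$$|M_i-M|\le C2^{-i},\qquad|DM_i|\le C2^{-i}/\delta_i. \tag{7}$$
For fixed $h$, the kernel $e^{|h|/\delta_i}\tau_i-\tau_i(\cdot+h)$ is nonnegative. Its convolution with $M$ is therefore monotone, which means that
$$E_i(x+h)\le e^{|h|/\delta_i}E_i(x). \tag{8}$$

Take $x,x'$ with $|x'-x|<2\rho_i$, and take $\xi,\xi'\in\mathbb R^n$. By (8) and positive semidefiniteness of $E_i(x)$,
$$E_i(x')[\xi']\le e^{2\eta_i}\left((1+\eta_i)E_i(x)[\xi]+(1+\eta_i^{-1})E_i(x)[\xi'-\xi]\right).$$
Let $c_i=\exp(3\sum_{j\ge i}\eta_j)\in[1,e^{12}]$. Multiplying by $c_{i+1}$ and using (7), we obtain
$$c_{i+1}E_i(x')[\xi']\le c_iE_i(x)[\xi]+\Lambda_i|\xi'-\xi|^2,\qquad\Lambda_i=C_12^{-i}/\rho_i. \tag{9}$$

*Step 2: one variable for each scale.* Fix $k\ge2$ and consider the open convex set
$$Q=\{\mathbf x=(x_1,\dots,x_k)\in(\mathbb R^n)^k:\ |x_{i+1}-x_i|<2\rho_i\text{ for }i<k\}.$$
Let $P(\mathbf x)=\frac12\sum_{i<k}\Lambda_i|x_{i+1}-x_i|^2$. Denoting by $\partial_i$ the gradient with respect to $x_i$, define $N=(N_1,\dots,N_k)$ on $Q$ by
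$$N_i(\mathbf x)=c_i\,[M_i(x_i)-M_{i-1}(x_i)]+\partial_iP(\mathbf x).$$
For $\boldsymbol\xi=(\xi_1,\dots,\xi_k)$ we have
$$E_N(\mathbf x)[\boldsymbol\xi]=c_kE_k(x_k)[\xi_k]+\sum_{i<k}\Big(c_iE_i(x_i)[\xi_i]-c_{i+1}E_i(x_{i+1})[\xi_{i+1}]+\Lambda_i|\xi_{i+1}-\xi_i|^2\Big).$$
Each term of the sum is nonnegative by (9). Therefore
$$E_N(\mathbf x)[\boldsymbol\xi]\ge E_k(x_k)[\xi_k]\ge0, \tag{10}$$
and $N$ is monotone. Moreover, (7) and the identity $\Lambda_i\rho_i=C_12^{-i}$ give $|N_i|\le m_i:=C_22^{-i}$ on $Q$.

Let $W$ be the product of the closed balls of $\mathbb R^n$ centered at $0$ with radii $m_i$, $i\le k$. Let $Z$ be the product of those with radii $8nm_i/\eta_i$. Then
$$\frac{\mathrm{vol}(Z+4W)}{\mathrm{vol}(Z)}=\prod_{i\le k}\left(1+\frac{\eta_i}{2n}\right)^n\le e^2<9.$$
Proposition 3.2 provides a convex $G$ on $(\mathbb R^n)^k$ which dominates $N$ on $Q$ and is Lipschitz in the variable $x_i$ with constant
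$$L_i=C_32^{-i}/\eta_i.$$
Note that $L_i$ does not depend on $k$.

*Step 3: restriction to the diagonal.* Define the smooth functions
$$F=G*(\varphi_{\rho_1}\otimes\dots\otimes\varphi_{\rho_k}),\qquad g_k(z)=F(z,\dots,z).$$
If $|a_i|<\rho_i$ for all $i$, then $(z-a_1,\dots,z-a_k)\in Q$. So at points of the diagonal we may convolve the inequality $D^2G\ge E_N$. Using (10) with $\boldsymbol\xi=(\xi,\dots,\xi)$, we get $D^2g_k\ge E_k*\varphi_{\rho_k}$. Thus $g_k$ dominates $M_k*\varphi_{\rho_k}$, and these operators converge uniformly to $M$.

We have $|\partial_iF|\le L_i$. Differentiating the kernel gives $|\partial_j\partial_iF|\le CL_i/\rho_j$ and, by symmetry, also $|\partial_j\partial_iF|\le CL_j/\rho_i$. We use the first bound for $j\le i$ and the second one for $j>i$:
$$\sum_j|\partial_j\partial_iF|\le CL_i\sum_{j\le i}\frac1{\rho_j}+\frac C{\rho_i}\sum_{j>i}L_j\le C\frac{L_i}{\rho_i}.$$
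Since $g_k'(z)=\sum_i\partial_iF(z,\dots,z)$, it follows that $|g_k'|\le C$ and, with $r=|z-z'|>0$,
$$|g_k'(z)-g_k'(z')|\le C\sum_{i\ge1}L_i\min\{1,r/\rho_i\}. \tag{11}$$

Let $m\ge0$ be the integer such that $2^{-m-1}<\omega(r)\le2^{-m}$. By (3), the $i$-th term in (11) is at most
$$C\eta_i^{-2}\,\omega(\delta_i)\min\{1,r/\delta_i\}\le Ci^{8/3}\omega(r).$$
So the terms with $i\le m$ contribute at most $Cm^{11/3}\omega(r)$. The remaining terms contribute at most $C\sum_{i>m}L_i\le C(m+1)^{4/3}\omega(r)$. Hence $[g_k']_{\tilde\omega}\le C$.

Since $\tilde\omega(r)\to0$ as $r\to0$, the Arzelà–Ascoli theorem gives a subsequence of $\{g_k-g_k(0)\}$ which converges in $C^1$ on bounded sets. Its limit $g$ dominates $M$ and satisfies $[g']_{\tilde\omega}\le C$. □

Now we remove the global assumptions on $M$.

**Theorem 4.2.** *Let $M:\mathbb R^n\to\mathbb R^n$ be continuous and monotone.*

*i) There exists $g\in C^1(\mathbb R^n)$ such that $g-\frac12|\cdot|^2$ is convex and $g'-M$ is monotone. In particular, $g$ satisfies H1–H6.*

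*ii) If $M$ is locally $\omega$-continuous for a modulus $\omega$, then $g$ can be chosen so that, in addition, $g'$ is locally $\tilde\omega$-continuous.*

*Proof.* Take a locally finite cover of $\mathbb R^n$ by open balls $U_j$. Fix $j$, and take a smooth, compactly supported $\chi\ge0$ which equals $1$ on $U_j$. The distribution $E_{\chi M}$ is the sum of $\chi E_M\ge0$ and a continuous matrix function with compact support. Hence $\hat M=\chi M+\Lambda\psi'$ is monotone for large $\Lambda$. Also, $[\hat M]_{\omega_j}<\infty$ for some modulus $\omega_j$, and in case (ii) we can take $\omega_j=\omega$.

Theorem 4.1, applied to a multiple of $\hat M$, yields $g_j\in C^1(\mathbb R^n)$ with $[g_j']_{\tilde\omega_j}<\infty$ which dominates $\hat M$. In particular, $g_j$ dominates $M$ on $U_j$.

Let $\{\chi_j\}$ be a smooth partition of unity subordinate to $\{U_j\}$, and put $u=\sum_j\chi_jg_j$. Then $D^2u$ is the sum of $\sum_j\chi_jD^2g_j\ge E_M$ and a continuous matrix function. Thus
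$$D^2u+\lambda(|x|)I\ge E_M+I$$
for some positive, continuous and nondecreasing function $\lambda$. Choose $w$ with $w'(r)=\int_0^{2r}\lambda(s)\,ds$. The function $w(|x|)$ has a locally Lipschitz gradient. The eigenvalues of its Hessian at $|x|=r>0$ are among $w''(r)$ and $w'(r)/r$, and both are at least $\lambda(r)$.

Therefore $g(x)=u(x)+w(|x|)$ satisfies $D^2g\ge E_M+I$, and (i) follows from (2) and Proposition 2.1. Item (ii) holds because the sum defining $u$ is locally finite and $\tilde\omega(r)\ge\min\{r,1\}$. □

The next consequence should be compared with the example of [13].

**Corollary 4.3.** *A function $u\in C^1(\mathbb R^n)$ is a difference of two convex $C^1$ functions if and only if $u'$ is a difference of two continuous monotone operators.*

*Proof.* Necessity is clear. If $u'=M_1-M_2$, apply Theorem 4.2 to $M_2$. Then $(u+g)'=M_1+(g'-M_2)$ is monotone, and $u=(u+g)-g$. □

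## 5 Consequences for the proximal point method

**Corollary 5.1.** *Let $B=\mathbb R^n$. A bifunction satisfies P4 for some $g$ satisfying H1–H5 if and only if it satisfies P4°. In this case one can take $\theta=1$, with $g$ satisfying H6 as well.*

*Proof.* If P4 holds, take $M=\theta g'$. If P4° holds, take $g$ from Theorem 4.2. □

Thus the convergence theory of [9] becomes available in $\mathbb R^n$ under P4°, for a suitable $g$. We spell out the case of the exact method, where the modulus of $g'$ gives a rate. Recall that $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. With $v^j=\gamma_j[g'(x^j)-g'(x^{j+1})]$, the definition of $x^{j+1}$ reads
$$f(x^{j+1},y)\ge\langle v^j,y-x^{j+1}\rangle\qquad\forall y\in K, \tag{12}$$
so $|v^j|$ is a residual for $x^{j+1}$.

**Corollary 5.2.** *Let $B=\mathbb R^n$. Assume that $f$ is pseudomonotone and satisfies P1–P3 and P4°, and that $\mathrm{EP}(f,K)$ has solutions. Take $g$ from Theorem 4.2, $x^0\in K$ and $\{\gamma_j\}\subset(1,\bar\gamma]$. Then*

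*i) the sequence $\{x^j\}$ given by (1) is well defined and converges to a solution;*

*ii) if $M$ is locally $\alpha$-Hölder, $0<\alpha\le1$, and $g$ is chosen as in Theorem 4.2(ii), then $\min_{j<k}|v^j|=O(k^{-\alpha/2}\log^4k)$.*

*Proof.* Since P4 holds with $\theta=1<\gamma_j$, the subproblems have unique solutions by [9, Proposition 3.1]. The rest is the usual argument. Let $x^*$ be a solution. By pseudomonotonicity and (12),
$$D_g(x^*,x^j)-D_g(x^*,x^{j+1})-D_g(x^{j+1},x^j)=\gamma_j^{-1}\langle v^j,x^{j+1}-x^*\rangle\ge0.$$
So $\{x^j\}$ is bounded and $\sum_j|x^{j+1}-x^j|^2\le2D_g(x^*,x^0)$. By H3, $v^j\to0$. By (12) and P3, any cluster point $\bar x$ is a solution. The sequence $\{D_g(\bar x,x^j)\}$ is then nonincreasing and has $0$ as a cluster point, so $x^j\to\bar x$.

For (ii), note that $\min_{j<k}|x^{j+1}-x^j|=O(k^{-1/2})$, and use the local $\tilde\omega$-continuity of $g'$. □

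These are existence statements about $g$. We do not claim that it is easy to compute.

## 6 The loss of regularity

Given a continuous monotone $M$, consider $f(x,y)=\langle M(x),x-y\rangle$ on a closed ball $K$. This bifunction satisfies P1–P3 and P4°, although it need not be pseudomonotone. If it satisfies P4, then $\theta g$ dominates $M$ on the interior of $K$. Hence the results of this section restrict the functions $g$ which can appear in P4.

### 6.1 Euclidean spaces

The idea is that a small rotational perturbation of $M$ along a segment forces every sufficiently regular dominating function to exceed $M$ there by a fixed proportion. For a generic $M$ this happens along all segments, which leads to a contradiction.

Let $\Gamma_0=(0,1)\times(-1,1)$. For a planar field $R$ we write $\mathrm{curl}\,R=\partial_1R_2-\partial_2R_1$. The next lemma rests on the classical fact that the symmetric gradient of a field determines the derivatives of its curl.

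**Lemma 6.1.** *Let $R:\overline\Gamma_0\to\mathbb R^2$ be continuous and monotone, and put*
$$a_1=\int_{-1}^1[R_1(1,t)-R_1(0,t)]\,dt,\qquad a_2=\int_0^1[R_2(s,1)-R_2(s,-1)]\,ds.$$
*If $\zeta\in C_c^\infty(\Gamma_0)$ and $|\nabla\zeta|\le1$, then $|\langle\mathrm{curl}\,R,\partial_1\zeta\rangle|\le2\sqrt{a_1a_2}+2a_1$.*

*Proof.* The distribution $P=E_R$ is a positive semidefinite matrix of measures, with $P_{11}(\Gamma_0)=a_1$ and $P_{22}(\Gamma_0)=a_2$. By the Cauchy–Schwarz inequality, $|P_{12}|(\Gamma_0)\le\sqrt{a_1a_2}$. Since $\mathrm{curl}\,R=2P_{12}-2\partial_2R_1$, integration by parts gives
$$\langle\mathrm{curl}\,R,\partial_1\zeta\rangle=2\langle P_{12},\partial_1\zeta\rangle-2\langle P_{11},\partial_2\zeta\rangle,$$
and the result follows. □

Next we fix a model perturbation. Let $n\ge2$ and write points of $\mathbb R^n$ as $(s,y)\in\mathbb R\times\mathbb R^{n-1}$. Put $\Gamma=(0,1)\times\{|y|<1\}$, and identify $\Gamma_0$ with the section of $\Gamma$ by the plane spanned by $e_1,e_2$. A vector field is restricted to $\Gamma_0$ by keeping its first two components. This operation preserves monotonicity and takes gradients to gradients.

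Take $\beta\in C_c^\infty(\Gamma)$, not identically zero on $\Gamma_0$, and so small in $C^1$ that the field
$$T(s,y)=\left(s+\beta(s,y),\ \tfrac14\psi'(y)\right)$$
has $E_T$ positive definite on $\overline\Gamma$. On $\Gamma_0$ we have $\mathrm{curl}\,T=-\partial_2\beta$. Also $\partial_1\partial_2\beta\not\equiv0$ there, because $\beta$ has compact support. Let $\zeta$ be a positive multiple of $\partial_1\partial_2\beta|_{\Gamma_0}$ with $|\nabla\zeta|\le1$. Then
$$2\mu:=\langle\mathrm{curl}\,T,\partial_1\zeta\rangle>0.$$
For $b\ge1$, define $c_b>0$ by $4\sqrt{bc_b}+4c_b=\mu$.

Let $\mathcal M_\omega$ be the set of monotone $M:\mathbb R^n\to\mathbb R^n$ with $[M]_\omega\le1$. It is a complete metric space under the uniform distance. For an open ball $U$, let $\mathcal D_{U,b}(M)$ be the set of $g\in C^1(U)$ which dominate $M$ on $U$ and satisfy $[g']_\omega\le b$ on $U$.

**Proposition 6.2.** *Let $n\ge2$ and let $\omega$ be a non-Lipschitz modulus. Fix an open ball $U$, distinct points $x,x'\in U$, $b\ge1$ and $\varepsilon>0$. Then the set of $M\in\mathcal M_\omega$ such that*
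$$\langle g'(x')-g'(x),x'-x\rangle>(1+c_b)\langle M(x')-M(x),x'-x\rangle-\varepsilon\qquad\forall g\in\mathcal D_{U,b}(M) \tag{13}$$
*is open and dense.*

*Proof.* Suppose that $M_k\to M$ and that $g_k\in\mathcal D_{U,b}(M_k)$ violates the inequality in (13) for $M_k$. Subtracting affine functions, we may assume that $g_k(x)=0$ and $g_k'(x)=0$. By the Arzelà–Ascoli theorem, a subsequence converges in $C^1$ to an element of $\mathcal D_{U,b}(M)$ which violates the inequality for $M$. This proves openness.

For density, note that any $M\in\mathcal M_\omega$ is the uniform limit, as $t\to0^+$, of
$$(1-t)\,M*\varphi_t+\tfrac t4\psi'. \tag{14}$$
So it suffices to approximate a smooth Lipschitz operator $M^0$ with $[M^0]_\omega<1$ and $E_{M^0}$ positive definite everywhere. After a rigid motion, we may assume that $x=0$ and $x'=Le_1$ with $L>0$. The function $\sigma(s)=\partial_1M^0_1(se_1)$ is positive and continuous on $[0,L]$.

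*Step 1: the perturbation.* For small $\delta>0$, put $h=\delta\omega(\delta)$ and
$$s_0=0,\qquad\ell_j=\sqrt{h/\sigma(s_j)},\qquad s_{j+1}=s_j+\ell_j.$$
Let $J$ be the last index with $s_J\le L$. Since $\omega$ is non-Lipschitz, as $\delta\to0$ we have, uniformly in $j\le J$,
$$\ell_j\to0,\qquad\delta^2/h\to0,\qquad\delta/\ell_j\to0,\qquad\ell_j\delta/h\to0. \tag{15}$$
Put $z_j=s_je_1$ and $A_j=\mathrm{diag}(\ell_j,\delta,\dots,\delta)$. The cylinders $z_j+A_j\Gamma$, $j<J$, are disjoint, and their closures lie in $U$ for small $\delta$. For $z=(s,y)$ define
$$M^\delta(z)=M^0(z)+\left(0,\tfrac14\omega(\delta)\psi'(y/\delta)\right)+\sum_{j<J}\frac h{\ell_j}\,\beta\!\left(A_j^{-1}(z-z_j)\right)e_1. \tag{16}$$
Then $M^\delta\to M^0$ uniformly. Consider the rescaled fields
$$T_j(w)=h^{-1}A_j\left[M^\delta(z_j+A_jw)-M^0(z_j)\right]\qquad(w\in\overline\Gamma).$$
The last two terms of (16) contribute exactly $(\beta,\frac14\psi')$ to $T_j$. By (15), $h^{-1}A_j\,DM^0(z_j+A_jw)\,A_j\to\mathrm{diag}(1,0,\dots,0)$, uniformly in $j$ and $w$. Hence
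$$T_j\to T\quad\text{in }C^1(\overline\Gamma),\text{ uniformly in }j. \tag{17}$$

*Step 2: $M^\delta\in\mathcal M_\omega$ for small $\delta$.* By (17), $E_{M^\delta}$ is positive definite on the cylinders. Elsewhere only the first two terms of (16) contribute to $E_{M^\delta}$, and both are monotone. So $M^\delta$ is monotone.

By (3), the second term of (16) has $\omega$-seminorm at most $1/2$. The third term is $O(\sqrt h)$ and has Lipschitz constant $O(\sqrt h/\delta)$. By (3) again, its seminorm is $O(\sqrt h/\omega(\delta))$, which tends to $0$. Thus $[M^\delta-M^0]_\omega\le3/4$ for small $\delta$.

Choose $r_0>0$ such that $\mathrm{Lip}(M^0)\,r\le\omega(r)/4$ for $r\le r_0$. Over a distance $r\le r_0$, the operator $M^\delta$ varies by at most $\omega(r)$. Over a distance $r\ge r_0$, it varies by at most $[M^0]_\omega\,\omega(r)+2\sup|M^\delta-M^0|$, which is also at most $\omega(r)$ for small $\delta$.

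*Step 3: $M^\delta$ satisfies (13) for small $\delta$.* Take $g\in\mathcal D_{U,b}(M^\delta)$ and put $R=g'-M^\delta$. We apply Lemma 6.1 to the restriction to $\overline\Gamma_0$ of the monotone field $h^{-1}A_jR(z_j+A_jw)$. This field is a gradient minus $T_j$. By (17), for small $\delta$, independently of $g$ and $j$,
$$\mu\le|\langle\mathrm{curl}\,T_j,\partial_1\zeta\rangle|\le2\sqrt{a_1a_2}+2a_1.$$
Since $M^\delta_2$ is nondecreasing in the direction $e_2$, we have $a_2\le h^{-1}\delta\,b\,\omega(2\delta)\le2b$. The definition of $c_b$ now gives $a_1\ge2c_b$, that is,
$$\int_{-1}^1[R_1(z_{j+1}+\delta te_2)-R_1(z_j+\delta te_2)]\,dt\ge2c_b\frac h{\ell_j}=2c_b\,\sigma(s_j)\ell_j.$$
We add these inequalities over $j<J$. Since $R_1$ is nondecreasing in the direction $e_1$ and $[R]_\omega\le b+1$ on $U$, we get
$$R_1(x')-R_1(x)\ge c_b\sum_{j<J}\sigma(s_j)\ell_j-2(b+1)\omega(\delta).$$
The right hand side does not depend on $g$, and it converges to $c_b\int_0^L\sigma=c_b[M^0_1(x')-M^0_1(x)]$. Multiplying by $L$ and recalling that $M^\delta\to M^0$, we obtain (13) for $M^\delta$ when $\delta$ is small. □

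**Theorem 6.3.** *Let $n\ge2$ and let $\omega$ be a non-Lipschitz modulus. Then every $M$ in a dense $G_\delta$ subset of $\mathcal M_\omega$ has the following property: there is no open ball $U$ and no $g\in C^1(U)$ such that $g'-M$ is monotone and $[g']_\omega<\infty$ on $U$.*

*Proof.* We intersect the sets of Proposition 6.2 over all balls with rational center and radius, all distinct rational points $x,x'$ in them, all integers $b\ge1$ and all rational $\varepsilon>0$. We also intersect with the sets
$$\{M:\langle M(x')-M(x),x'-x\rangle>0\},$$
for distinct rational $x,x'$. These are open, and they are dense by (14). By Baire's theorem, the intersection is a dense $G_\delta$ set.

Take $M$ in this set and assume that the property fails. Then $\mathcal D_{U,b}(M)$ contains some $g$, for a rational ball $U$ and an integer $b$. By (13) and continuity, $g'-(1+c_b)M$ is monotone on $U$. Hence $g/(1+c_b)\in\mathcal D_{U,b}(M)$. By induction, $g/(1+c_b)^k$ dominates $M$ on $U$ for all $k$. Letting $k\to\infty$, we find that $-M$ is monotone on $U$, which contradicts the choice of $M$. □

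### 6.2 Hilbert spaces

In infinite dimension, existence itself fails. The proof averages a convex function over a dyadic tree, a standard device in the study of differences of convex functions (see, e.g., [11]).

**Theorem 6.4.** *Let $H$ be an infinite dimensional Hilbert space and let $\omega$ be a non-Lipschitz modulus. There exists a monotone $M:H\to H$ with $[M]_\omega\le1$ which is not dominated by any continuous function on any ball centered at $0$. In particular, P4° does not imply that P4 holds for some $g$ satisfying H3.*

*Proof.* Fix $m\ge1$. For $1\le l\le m$ let
$$X_l=\{x\in\mathbb R^m:\ x_i=\pm1\text{ for }i<l,\ \ |x_l|\le1/2,\ \ x_i=0\text{ for }i>l\}.$$
These sets are disjoint. For $x\in X_l$ define $S(x)=x_{l-1}e_{l-1}+x_le_l$, omitting the first term if $l=1$. Then $|S|^2\le5/4$.

If $x,y\in X_l$, then $\langle S(x)-S(y),x-y\rangle=|S(x)-S(y)|^2$. If $x\in X_i$ and $y\in X_l$ with $i<l$, then
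$$\langle S(x),x-y\rangle\ge x_i^2-|x_i|\ge-\tfrac14,\qquad\langle S(y),y-x\rangle\ge1-|x_{l-1}|\ge\tfrac12.$$
In both cases $|S(x)-S(y)|^2\le20\langle S(x)-S(y),x-y\rangle$. By Proposition 2.4(ii), $S/20$ extends to a monotone 1-Lipschitz map $F_m$ on $\mathbb R^m$ with $|F_m|\le1/2$. We identify $\mathbb R^m$ with a subspace of $H$ and extend $F_m$ to $H$ by composing it with the orthogonal projection.

For $k\ge1$, put $\delta_k=1/(k\sqrt{m_k})$ and $a_k=2^{-k}\omega(\delta_k)$, where the integer $m_k$ is so large that
$$m_ka_k\delta_k=2^{-k}k^{-2}\,\omega(\delta_k)/\delta_k\ge1.$$
Define $M(x)=\sum_ka_kF_{m_k}(x/\delta_k)$. The series converges uniformly, $M$ is monotone, and $[M]_\omega\le1$ by (3).

Suppose that a continuous $g$ dominates $M$ on a ball centered at $0$, and take $k$ such that $1/k$ is smaller than its radius. All terms of the series are monotone, so $g$ dominates the $k$-th one. We drop the index $k$ from $a_k$, $\delta_k$ and $m_k$.

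Let $x\in X_l$ with $x_l=0$. The function $s\mapsto\langle F_m(x+se_l),e_l\rangle$ is nondecreasing and equals $s/20$ for $|s|\le1/2$. Hence Definition 2.2 gives
$$\frac{g(\delta x+\delta e_l)+g(\delta x-\delta e_l)}2-g(\delta x)\ge\frac{a\delta}2\int_0^1\langle F_m(x+se_l)-F_m(x-se_l),e_l\rangle\,ds\ge\frac{3a\delta}{160}.$$
We average over such $x$ and add over $l=1,\dots,m$. It follows that the mean of $g$ over $\delta\{-1,1\}^m$ is at least $g(0)+3/160$. These points have norm $1/k$, and $k$ is arbitrarily large. This contradicts continuity of $g$ at $0$.

The last assertion follows by taking $f(x,y)=\langle M(x),x-y\rangle$ on the closed unit ball. □

## References

[1] Alberti, G., Ambrosio, L. A geometrical approach to monotone functions in $\mathbb R^n$. *Mathematische Zeitschrift* **230** (1999) 259-316.

[2] Asplund, E. A monotone convergence theorem for sequences of nonlinear mappings. *Proceedings of Symposia in Pure Mathematics* **18**, Part 1 (1970) 1-9.

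[3] Bauschke, H.H. Fenchel duality, Fitzpatrick functions and the extension of firmly nonexpansive mappings. *Proceedings of the American Mathematical Society* **135** (2007) 135-139.

[4] Borwein, J.M., Wiersma, H. Asplund decomposition of monotone operators. *SIAM Journal on Optimization* **18** (2007) 946-960.

[5] Bùi, M.N., Combettes, P.L. Warped proximal iterations for monotone inclusions. *Journal of Mathematical Analysis and Applications* **491** (2020) 124315.

[6] Debrunner, H., Flor, P. Ein Erweiterungssatz für monotone Mengen. *Archiv der Mathematik* **15** (1964) 445-447.

[7] Evans, L.C., Gariepy, R.F. *Measure Theory and Fine Properties of Functions*. CRC Press, Boca Raton (1992).

[8] Gilbarg, D., Trudinger, N.S. *Elliptic Partial Differential Equations of Second Order*. Springer, Berlin (1983).

[9] Iusem, A.N., Nasri, M. Inexact proximal point methods for equilibrium problems in Banach spaces. *Numerical Functional Analysis and Optimization* **28** (2007) 1279-1308.

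[10] Iusem, A.N., Sosa, W. On the proximal point method for equilibrium problems in Hilbert spaces. *Optimization* **59** (2010) 1259-1274.

[11] Kalton, N., Konyagin, S.V., Veselý, L. Delta-semidefinite and delta-convex quadratic forms in Banach spaces. *Positivity* **12** (2008) 221-240.

[12] Oberman, A.M. The convex envelope is the solution of a nonlinear obstacle problem. *Proceedings of the American Mathematical Society* **135** (2007) 1689-1694.

[13] Pavlica, D. A d.c. $C^1$ function need not be difference of convex $C^1$ functions. *Commentationes Mathematicae Universitatis Carolinae* **46** (2005) 75-83.
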